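# Optimal Robust Transfer Schemes for Many Irrational Agents with Independent Private MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Tao found the best payoff that a principal can guarantee by subsidizing one $\epsilon$-optimal agent whose states and actions she observes. We solve this problem for any number of interacting agents with hidden, multidimensional, evolving states and hidden actions. The model is finite. The agents' MDPs are independent given the principal's decisions, and an agent affects others only through observable signals. Each agent may decline to take part at the start, and transfers to participants may have any sign and size.

Over all schemes, the best guarantee against the worst $\epsilon$-Nash equilibrium equals $\max_x\{L(x)-\sum_i \epsilon_i x_i/(1-x_i)\}$. Here $L(x)$ is an explicit max-min linear program that contains neither transfers nor equilibrium constraints. The same guarantee holds against $\epsilon$-correlated equilibria. The formula has a closed form when initial states are known, and it is always within $O(\sum_i\sqrt{\epsilon_i})$ of the classical optimum. We also find the exact guarantee against coarse correlated equilibria. It can be strictly smaller, and the gap can persist as $\epsilon\to0$.

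## 1 Introduction

A principal who pays for behavior rarely faces a perfect optimizer. Hu & Tao (2026) model this with an agent in a Markov Decision Process (MDP) who may follow any policy within $\epsilon$ of his optimum. They prove that the principal's best worst-case payoff is

$$\max_{x\in[0,1)}\Big\{xV^*_{\rm sw}-V^*_x-\frac{x}{1-x}\epsilon\Big\},\qquad V_x^*=\max_\pi\{xV^\pi_{\rm sw}-V_P^\pi\}, \tag{1.1}$$

where $V_P^\pi$ is her reward under policy $\pi$, $V_{\rm sw}^\pi$ is social welfare, and $V_{\rm sw}^*$ is its maximum. For example, suppose that a job is worth $1$ to her and costs the agent nothing. If she offers $b$, he may refuse with probability $\epsilon/b$. Her best offer therefore guarantees $(1-\sqrt\epsilon)^2$.

The applications that motivate this model have more structure. An agency that pays landowners for conservation deals with many of them, and sees neither their costs nor their effort. A platform that allocates resources to learning algorithms does not know their values. Each scheme now defines a game, and one agent's mistakes change the incentives of the others. The approximate equilibria form a nonconvex set that moves with the scheme. The usual revelation principle does not apply, because it preserves one equilibrium and ignores the rest. This leads to our question:

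> *Exactly how much can a principal guarantee when many privately informed agents may all behave irrationally?*

**Our Contributions** We answer this question in the finite model of Section 2, which has independent private values, voluntary enrolment and unrestricted transfers.

Theorem 4.1 is the main result. It gives the exact optimal guarantee for all positive tolerances, against both Nash and correlated equilibria. Each agent has one parameter $x_i$. In the worst case he *looks* like an honest agent who is absent with probability $1-x_i$, and he misbehaves in whatever way this appearance permits. A fixed-point argument shows that every scheme has an approximate equilibrium of this kind. Conversely, side bets among the agents exclude all other behavior in the limit of large stakes.

Two consequences follow. When initial states are known, the term $xV_{\rm sw}^*$ in (1.1) becomes the expected optimal welfare of a random coalition, and hiding the later states and the actions costs the principal nothing (Proposition 4.2). In general, irrationality and adversarial equilibrium selection together cost $O(\sum_i\sqrt{\epsilon_i})$. The constant depends only on the scale of the principal's payoff (Proposition 4.3).

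Theorem 3.3 gives the exact guarantee against coarse correlated equilibria. Theorem 5.1 separates it from the other two, using two agents with two-dimensional types. In that instance, every scheme has an exact coarse correlated equilibrium that loses a fixed amount. The difference between external regret and swap regret thus affects what a designer can achieve.

**Related work** The closest work is Hu & Tao (2026). We take from it the agent model, the dualization of the tolerance constraint, and the parameter $x$. Gan et al. (2023), Bacchiocchi et al. (2025) and Lin & Chen (2024) also study worst-case approximate responses of a single agent. Balseiro et al. (2021) study a single buyer whose approximate response favors the seller.

*Several agents.* Our environment is of the kind studied by Myerson (1982; 1986) and Athey & Segal (2013), where the designer selects an exact equilibrium. Full implementation removes unwanted exact equilibria (Matsushima, 1993; Duggan, 1997), including correlated ones under complete information (Banerjee et al., 2025). Zhang et al. (2025) steer no-regret learners in normal-form games, and Aggarwal et al. (2024) obtain revenue rates against mean-based bidders. L. Zhang (2026) computes coarse revenue guarantees for particular auction formats. These works do not determine the optimal guarantee at a given positive tolerance.

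*Techniques.* Brooks & Du (2021; 2024) add incentive constraints to profit and eliminate transfers, in order to obtain robustness to information structures. Undetectable deviations and random audits are central in Rahman (2012). Lemma 3.2 is a martingale decomposition in the tradition of d'Aspremont & Gérard-Varet (1979). Our bets form a weighted version of a harmonic game (Candogan et al., 2011). The static case of $L$ is related to replica–surrogate matching (Hartline et al., 2011). That method converts an approximately truthful mechanism into one with *some* good exact equilibrium, at a square-root cost (Daskalakis & Weinberg, 2012; Cai et al., 2021). Proposition 4.3 obtains a square-root cost in *all* approximate correlated equilibria, although without their computational guarantees.

## 2 Problem Formulation

**The Model** There are $n$ agents, steps $h=0,\dots,H-1$, a finite set $O$ of decisions, and a default decision $\bot\notin O$. Agent $i$ has finite sets of states $s$, actions $a$ and signals $y$. His initial state has law $F_i$, and his transition kernel is $P_i(s',y\mid s,a,o,h)$ for $o\in O\cup\{\bot\}$. These draws are independent across agents. States and actions are private, although signals may reveal them. The principal knows the model. Play proceeds as follows.

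1. Each agent sees his initial state. He then either *stays out* or *enrols* by sending his first message. The principal chooses a set $E$ of *active* agents among those enrolled.
2. In each step the enrolled agents send private messages (at $h=0$, the enrolment messages). The principal picks $o_h\in O$ and replies privately. Active agents face $o_h$ and all others face $\bot$. Each agent sees the decision he faces, acts, and sees his signal and next state. The principal sees the signals of enrolled agents.
3. The principal pays each enrolled agent a real transfer. An agent who stays out exchanges no messages, shows no signals and receives no transfer.

In step $h$, an active agent earns $r_i(s_i,a_i,o,y_E,h)$, where $y_E$ lists the active agents and their signals. Any other agent earns $r_i^\bot(s_i,a_i,h)$. The principal earns $r_P(o,y_E,h)+\sum_{i\notin E}r^\bot_{P,i}(y_i,h)$. Rewards convey no information during play. Let $K_0$ bound the sum of the absolute values of all reward terms in a run.

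An inactive agent thus runs an ordinary principal-agent MDP, his *default MDP*. We write $V_{A,i}^\pi$ and $V_{P,i}^\pi$ for his and the principal's expected rewards in it under policy $\pi$.

**Schemes and Equilibria** A *scheme* specifies finite message sets and the principal's randomized behavior. It defines a finite game in strategic form. The payoffs $U_i$ and $U_P$ are expected total rewards, including transfers. Pure strategies are defined at all histories, even those of probability zero.

A *play* $\lambda$ is a distribution over pure strategy profiles. Agent $i$'s *swap regret* is $\max_\psi\mathbb E_{\sigma\sim\lambda}[U_i(\psi(\sigma_i),\sigma_{-i})-U_i(\sigma)]$. His *external regret* is the same maximum over constant maps $\psi$. Given $\epsilon=(\epsilon_1,\dots,\epsilon_n)$, a play is

- an $\epsilon$-*coarse correlated equilibrium* (CCE) if each external regret is at most $\epsilon_i$;
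- an $\epsilon$-*correlated equilibrium* (CE) if each swap regret is at most $\epsilon_i$;
- an $\epsilon$-*Nash equilibrium* (NE) if it is an $\epsilon$-CCE and a product distribution.

In an $\epsilon$-NE, each agent is globally $\epsilon$-incentive-compatible (IC) in the sense of Hu and Tao, given the others.

**Optimization Objective** For $\mathsf X\in\{\mathrm{NE},\mathrm{CE},\mathrm{CCE}\}$, let

$$\mathrm{OPT}_{\mathsf X}(\epsilon)=\sup_{\text{schemes}}\ \min_{\lambda\text{ an }\epsilon\text{-}\mathsf X}U_P(\lambda).$$

The classical optimum $\mathrm{OPT}_0$ is the supremum of $U_P$ over schemes and their exact Nash equilibria. The two regrets agree on product plays, so

$$\mathrm{OPT}_{\rm CCE}(\epsilon)\le\mathrm{OPT}_{\rm CE}(\epsilon)\le\mathrm{OPT}_{\rm NE}(\epsilon)\le\mathrm{OPT}_0. \tag{2.1}$$

**Direct Rules and Footprints** In a *direct scheme*, agents report states and the principal recommends actions. A *plan* $\kappa$ consists of an invited set of agents, a sequence of decisions, and a sequence of recommendations for each agent. The active agents are those who are both invited and enrolled. Let $\mathcal K$ be the set of all plans.

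Agent $i$'s *record* $\xi_i$ is $\varnothing$ if he stays out. Otherwise it is his sequence of reports and signals.

A *direct rule* $g$ is a direct scheme without its transfers. Write $g(\kappa\Vert\xi)$ for the probability that it issues $\kappa$ when fed the records $\xi$ step by step. These arrays form a polytope $\mathcal G$, the convex hull of the deterministic rules.

The *footprint* $z_i^{\tau_i}(\xi_i\mid\kappa)$ of a mixed direct strategy $\tau_i$ is the probability that it produces $\xi_i$ when fed the fixed plan $\kappa$ step by step. A direct play $\lambda$ has *joint footprint* $Z^\lambda=\mathbb E_{\tau\sim\lambda}\prod_jz_j^{\tau_j}$.

Give each party its own random seed. By induction on time, a run yields $(\kappa,\xi)$ exactly when the rule issues $\kappa$ on being fed $\xi$ and each agent produces $\xi_j$ on being fed $\kappa$. These events are independent. The expected rewards before transfers therefore have the form

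$$\begin{aligned}
u_i(g,\tau)&=\sum_{\kappa,\xi}g(\kappa\Vert\xi)\,\rho_i^{\tau_i}(\kappa,\xi)\prod_{j\ne i}z_j^{\tau_j}(\xi_j\mid\kappa),\\
u_P(g,\tau)&=\sum_{\kappa,\xi}g(\kappa\Vert\xi)\,\rho_P(\kappa,\xi)\prod_{j}z_j^{\tau_j}(\xi_j\mid\kappa)+\sum_ie_i(\tau_i).
\end{aligned}\tag{2.2}$$

Here $\rho_i^{\tau_i}$ is the expectation of $i$'s reward times the indicator of record $\xi_i$, when he is fed $\kappa$ and the other signals are read from $\xi$. The term $e_i$ is the principal's expected reward from $i$ on the event that he stays out, and $\rho_P$ is the rest of her reward. Both $\rho_i^{\tau_i}$ and $e_i$ are linear in $\tau_i$. By the same factorization, the expected transfer $t_i(\lambda)$ in a direct scheme is linear in $Z^\lambda$.

**Undetectable Strategies** Fix $x\in[0,1)^n$ and put $\alpha_i=x_i/(1-x_i)$. The *honest* strategy $\tau_i^\circ$ enrols, reports truthfully and obeys. The strategy $\bar\tau_i$ is honest with probability $x_i$, and otherwise stays out and follows some fixed policy. Its footprint is $\bar z_i=x_iz_i^{\tau_i^\circ}+(1-x_i)\delta_\varnothing$. Define

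$$\mathcal U_i(x_i)=\{\tau_i: z_i^{\tau_i}=\bar z_i\},\qquad \mathcal J(x)=\Big\{\lambda:Z^\lambda=\prod\nolimits_j\bar z_j\Big\}.$$

These are the *undetectable* strategies and the *jointly undetectable* plays. Both sets are nonempty polytopes, and products of undetectable strategies lie in $\mathcal J(x)$. Finally, define the Lagrangian

$$\Lambda_x(g,\lambda)=u_P(g,\lambda)+\sum_i\alpha_i\big[u_i(g,\tau_i^\circ,\lambda_{-i})-u_i(g,\lambda)\big].$$

## 3 Warm-Up: Coarse Correlated Equilibria

We begin with coarse correlated equilibria, for which linear programming duality suffices. An agent who stays out receives nothing, so $t_i(\bar\tau_i,\lambda_{-i})=x_it_i(\tau_i^\circ,\lambda_{-i})$. Every play of a direct scheme with rule $g$ therefore satisfies

$$U_P(\lambda)+\sum_i\alpha_i\big[U_i(\tau_i^\circ,\lambda_{-i})-U_i(\lambda)\big]=\Lambda_x(g,\lambda)-\sum_i\frac{t_i(\lambda)-t_i(\bar\tau_i,\lambda_{-i})}{1-x_i}. \tag{3.1}$$

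If $\lambda\in\mathcal J(x)$, then $\lambda$ and $(\bar\tau_i,\lambda_{-i})$ have the same joint footprint. The last sum then vanishes, whatever the transfers are.

Two lemmas put this identity to use. Their proofs are in Appendix A.1.

**Lemma 3.1** (Proxies). *Fix any scheme and any mixed strategies $\sigma_1,\dots,\sigma_n$ in it. There is a direct scheme with rule $g^\sigma$, and a map from direct strategies $\tau_i$ to strategies $\sigma_i\circ\tau_i$ of the original scheme, with these properties. Every party has the same payoff under $\sigma\circ\tau$ as under $\tau$. The strategy $\sigma_i\circ\tau_i^\circ$ is payoff-equivalent to $\sigma_i$. Both $g^\sigma$ and $\sigma\circ\tau$ are continuous in $(\sigma,\tau)$.*

Together with (3.1), this gives, for every $\lambda\in\mathcal J(x)$,

$$U_P(\sigma\circ\lambda)+\sum_i\alpha_i\big[U_i(\sigma_i,(\sigma\circ\lambda)_{-i})-U_i(\sigma\circ\lambda)\big]=\Lambda_x(g^\sigma,\lambda). \tag{3.2}$$

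For a fixed plan $\kappa$, let $\mathsf E_j$ average over $\xi_j\sim\bar z_j(\cdot\mid\kappa)$. Put $\mathsf E_J=\prod_{j\in J}\mathsf E_j$.

**Lemma 3.2** (Splitting). *For every function $f$ of $(\xi_j)_{j\in J}$, there are functions $f_j$ of the same variables such that $f_j=0$ whenever $\xi_j=\varnothing$, and $\sum_{j\in J}(f_j-\mathsf E_jf_j)=f-\mathsf E_Jf$.*

**Theorem 3.3.** *Let $L^c(x)=\max_{g\in\mathcal G}\min_{\lambda\in\mathcal J(x)}\Lambda_x(g,\lambda)$. For all $\epsilon_1,\dots,\epsilon_n\ge0$,*

$$\mathrm{OPT}_{\rm CCE}(\epsilon)=\sup_{x\in[0,1)^n}\Big\{L^c(x)-\sum_i\alpha_i\epsilon_i\Big\}.$$

*Proof.* Fix a scheme. Its worst $\epsilon$-CCE solves a feasible linear program with one constraint for each agent and each pure deviation. Write agent $i$'s optimal multipliers as $\alpha_i\sigma_i$, where $\sigma_i$ is a mixed strategy. By duality, the value of the program is

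$$\min_{\text{all plays }\nu}\Big\{U_P(\nu)+\sum_i\alpha_i\big[U_i(\sigma_i,\nu_{-i})-U_i(\nu)-\epsilon_i\big]\Big\}.$$

Put $x_i=\alpha_i/(1+\alpha_i)$ and restrict to $\nu=\sigma\circ\lambda$ with $\lambda\in\mathcal J(x)$. By (3.2), the value is at most $L^c(x)-\sum_i\alpha_i\epsilon_i$.

Conversely, fix $x$, $g$ and $\eta\in(0,1)$. Define the *audited rule* $g_\eta$ as follows. With probability $1-\eta$ it follows $g$. With probability $\eta$ it runs an *audit*: it draws $\kappa\in\mathcal K$ uniformly in advance and follows it regardless of the records.

Let $v_\eta=\min_{\lambda\in\mathcal J(x)}\Lambda_x(g_\eta,\lambda)$. Duality gives multipliers $f^\kappa(\xi)$ such that every play $\lambda$ satisfies

$$\Lambda_x(g_\eta,\lambda)-\sum_{\kappa,\xi}f^\kappa(\xi)\Big(Z^\lambda-\prod\nolimits_j\bar z_j\Big)(\xi\mid\kappa)\ \ge\ v_\eta. \tag{3.3}$$

Split each $f^\kappa$ by Lemma 3.2. Pay agent $i$ the amount $(1-x_i)|\mathcal K|f_i^\kappa(\xi)/\eta$ in an audit with plan $\kappa$, and nothing otherwise.

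In an audit, switching to $\bar\tau_i$ resamples $\xi_i$ from $\bar z_i$ and leaves the other records unchanged. Hence the right side of (3.1) equals the left side of (3.3). Every $\epsilon$-CCE therefore has $U_P\ge v_\eta-\sum_i\alpha_i\epsilon_i$. Let $\eta\to0$ and optimize over $g$ and $x$. $\square$

## 4 Optimal Schemes for Globally $\epsilon$-IC Agents

### 4.1 Optimal Guarantee

For Nash equilibria the duality argument is unavailable, and the answer is different. By (2.2), an undetectable strategy changes nothing for the other agents. The Lagrangian therefore separates on products of undetectable strategies:

$$\Lambda_x(g,\tau)=\bar u_P(g)+\sum_i\ell_i(g,\tau_i), \tag{4.1}$$

where $\bar u_P(g)=\sum_{\kappa,\xi}g\,\rho_P\prod_j\bar z_j$ and

$$\ell_i(g,\tau_i)=e_i(\tau_i)+\alpha_i\big[u_i(g,\tau_i^\circ,\bar\tau_{-i})-u_i(g,\tau_i,\bar\tau_{-i})\big].$$

**Theorem 4.1** (Optimal Guarantee). *In the model of Section 2, for all $\epsilon_1,\dots,\epsilon_n>0$,*

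$$\mathrm{OPT}_{\rm NE}(\epsilon)=\mathrm{OPT}_{\rm CE}(\epsilon)=\max_{x\in[0,1)^n}\Big\{L(x)-\sum_i\frac{x_i}{1-x_i}\epsilon_i\Big\},$$

*where*

$$L(x)=\max_{g\in\mathcal G}\Big\{\bar u_P(g)+\sum_i\ \min_{\tau_i\in\mathcal U_i(x_i)}\ell_i(g,\tau_i)\Big\}.$$

Each $\ell_i$ is affine in $g$ and in $\tau_i$. Dualizing the inner minima thus turns $L(x)$ into a single finite linear program. Its size can be exponential, and we make no claim about running time.

*Proof.* The solution set of a linear system is Lipschitz in its right-hand side wherever it is nonempty (Hoffman, 1952). So $\mathcal U_i(x_i)$ varies continuously with $x_i$. By Berge's maximum theorem, $L$ is continuous and the sets of minimizers of $\ell_i$ have closed graphs. Also, since $\alpha_i(1-x_i)=x_i$,

$$\min_{\tau_i\in\mathcal U_i(x_i)}\ell_i(g,\tau_i)\le\ell_i(g,\bar\tau_i)\le3K_0. \tag{4.2}$$

Thus $L$ is bounded above, and the maximum over $x$ is attained. Call it $v^*$. By (2.1), it suffices to prove $\mathrm{OPT}_{\rm NE}(\epsilon)\le v^*\le\mathrm{OPT}_{\rm CE}(\epsilon)$.

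**Step 1: every scheme has an $\epsilon$-NE worth at most $v^*$.** Fix a scheme, and let $K\ge K_0$ bound its transfers. Choose $\bar x<1$ with $\bar x/(1-\bar x)>5K/\min_i\epsilon_i$.

Consider triples $(\sigma,\tau,x)$, where $\sigma$ is a profile of mixed strategies in the scheme, $\tau$ is a profile of mixed direct strategies, and $x\in[0,\bar x]^n$. Let $\mathrm{reg}_i$ be agent $i$'s external regret at $\sigma\circ\tau$. Map each triple to the set of all $(\sigma',\tau',x')$ such that, for each $i$,

- $\sigma_i'$ is a best response to $(\sigma\circ\tau)_{-i}$;
- $\tau_i'$ minimizes $\ell_i(g^\sigma,\cdot)$ over $\mathcal U_i(x_i)$;
- $x_i'$ is the projection of $x_i+\mathrm{reg}_i-\epsilon_i$ onto $[0,\bar x]$.

The domain is compact and convex. The map has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(\sigma,\tau,x)$.

At this point $\sigma_i$ is a best response, so $\mathrm{reg}_i$ equals the gain from replacing $\tau_i$ by $\tau_i^\circ$ in the direct scheme. Since $\tau_i$ is undetectable, $t_i(\tau)=x_it_i(\tau_i^\circ,\tau_{-i})$. Using (4.2), we obtain

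$$\alpha_i\,\mathrm{reg}_i=\ell_i(g^\sigma,\tau_i)-e_i(\tau_i)+x_it_i(\tau_i^\circ,\tau_{-i})\le5K.$$

If $x_i=\bar x$, the third condition gives $\mathrm{reg}_i\ge\epsilon_i$, which contradicts the choice of $\bar x$. So $x_i<\bar x$. The third condition now gives $\mathrm{reg}_i\le\epsilon_i$, with equality whenever $x_i>0$.

Hence $\sigma\circ\tau$ is an $\epsilon$-NE, and $\alpha_i\mathrm{reg}_i=\alpha_i\epsilon_i$ for all $i$. By (3.2), (4.1) and the minimality of each $\tau_i$,

$$U_P(\sigma\circ\tau)=\Lambda_x(g^\sigma,\tau)-\sum_i\alpha_i\epsilon_i\le L(x)-\sum_i\alpha_i\epsilon_i\le v^*.$$

**Step 2: a betting scheme.** We turn to the lower bound. If $n=1$, then $L=L^c$, and it follows from Theorem 3.3. So let $n\ge2$. Fix $x\in(0,1)^n$, a rule $g$, a number $\eta\in(0,1)$ and a stake $M>0$.

Run the audited rule $g_\eta$. On enrolling, agent $i$ also submits a *bet*, which is a table of signs $b_i(\kappa,\xi_{-i})\in\{-1,1\}$. Put $b_i=0$ if he stays out. Bets do not affect the rule. Define

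$$\beta_i=b_i(\kappa,\xi_{-i})-\mathsf E_{-i}\,b_i(\kappa,\cdot).$$

For each $(\kappa,b_i)$, apply Lemma 3.2 to $\beta_i$ with $J=[n]\setminus\{i\}$. This gives functions $\beta_{i,j}$ that vanish when $\xi_j=\varnothing$ and satisfy

$$\sum_{j\ne i}(\beta_{i,j}-\mathsf E_j\beta_{i,j})=\beta_i. \tag{4.3}$$

Pay nothing outside audits. In an audit, pay agent $i$

$$\frac{(1-x_i)M}{\eta}\Big(\beta_i-\sum_{j\ne i}\beta_{j,i}\Big).$$

This is zero if he stays out. It depends on his own bet only through $\beta_i$.

Extend $\tau_i^\circ$ and $\bar\tau_i$ by a uniformly random bet, under which $\beta_i$ has mean zero. For any play $\lambda$, with expectations conditional on an audit,

$$\sum_i\frac{t_i(\lambda)-t_i(\bar\tau_i,\lambda_{-i})}{1-x_i}=M\sum_i\mathbb E\Big[\beta_i-\sum_{j\ne i}(\beta_{j,i}-\mathsf E_i\beta_{j,i})\Big]=0, \tag{4.4}$$

where the last equality is (4.3).

Erasing the bets from $\lambda$ gives a direct play $\hat\lambda$ with the same rewards. The identity (3.1) used only that staying out pays nothing, so it applies here too. By (4.4), every $\epsilon$-CE satisfies

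$$U_P(\lambda)\ge\Lambda_x(g_\eta,\hat\lambda)-\sum_i\alpha_i\epsilon_i. \tag{4.5}$$

The stake $M$ does not appear in this bound.

**Step 3: large stakes force undetectability.** For a direct play $\nu$ and a pure direct strategy $\tau_i'$, put

$$d_i^\nu(\tau_i',\kappa,\xi_{-i})=\mathbb E_{\tau\sim\nu}\Big[\mathbf 1\{\tau_i=\tau_i'\}\Big(\prod_{j\ne i}z_j^{\tau_j}-\prod_{j\ne i}\bar z_j\Big)(\xi_{-i}\mid\kappa)\Big].$$

Let $D_i(\nu)=|\mathcal K|^{-1}\sum_{\tau_i',\kappa,\xi_{-i}}|d_i^\nu|$, a continuous function of $\nu$.

Let $\lambda$ be an $\epsilon$-CE, and consider the following deviation. When agent $i$'s strategy, with its bet erased, is $\tau_i'$, he plays $\bar\tau_i$ and bets the signs of $d_i^{\hat\lambda}(\tau_i',\cdot,\cdot)$. This is a mixture of swap deviations. Its expected transfer is $t_i(\bar\tau_i,\lambda_{-i})+(1-x_i)x_iMD_i(\hat\lambda)$. Therefore

$$\epsilon_i\ge t_i(\bar\tau_i,\lambda_{-i})-t_i(\lambda)+(1-x_i)x_iMD_i(\hat\lambda)-2K_0.$$

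Divide by $1-x_i$, sum over $i$, and use (4.4):

$$\sum_ix_iD_i(\hat\lambda)\le\frac1M\sum_i\frac{\epsilon_i+2K_0}{1-x_i}. \tag{4.6}$$

**Step 4: the limit.** Let $\lambda_M$ be a worst $\epsilon$-CE at stake $M$. Along some sequence $M\to\infty$, the plays $\hat\lambda_M$ converge to a direct play $\nu$. By (4.6), $d_i^\nu=0$ for every $i$.

Let $\tau_i^*$ be agent $i$'s marginal strategy under $\nu$. Choose $j\ne i$, and sum the equations $d_j^\nu=0$ over $\tau_j'$ and over all records except $\xi_i$. This shows that $\tau_i^*\in\mathcal U_i(x_i)$.

The equations $d_i^\nu=0$ say that, conditional on $i$'s strategy, the others have joint footprint $\prod_{j\ne i}\bar z_j$. Hence $Z^\nu=\prod_j\bar z_j$, and (2.2) gives

$$u_i(g_\eta,\nu)=u_i(g_\eta,\tau_i^*,\bar\tau_{-i}),\qquad u_i(g_\eta,\tau_i^\circ,\nu_{-i})=u_i(g_\eta,\tau_i^\circ,\bar\tau_{-i}).$$

So $\Lambda_x(g_\eta,\nu)=\bar u_P(g_\eta)+\sum_i\ell_i(g_\eta,\tau_i^*)$. Passing to the limit in (4.5),

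$$\mathrm{OPT}_{\rm CE}(\epsilon)\ge\bar u_P(g_\eta)+\sum_i\min_{\tau_i\in\mathcal U_i(x_i)}\ell_i(g_\eta,\tau_i)-\sum_i\alpha_i\epsilon_i.$$

Let $\eta\to0$ and maximize over $g$. Continuity of $L$ extends the resulting bound from $(0,1)^n$ to $[0,1)^n$. Thus $\mathrm{OPT}_{\rm CE}(\epsilon)\ge v^*$. $\square$

**Remark** Consider a combinatorial auction with finitely many valuations, independent across bidders. Here $H=1$, there are no actions or signals, and default rewards are zero. An undetectable strategy is a coupling $\gamma$ of the true type $s\sim F_i$ with a report $\hat s\sim x_iF_i+(1-x_i)\delta_\varnothing$. Let $w_i(s,\hat s)$ be the bidder's expected value for his allocation against $\bar\tau_{-i}$. His term in $L(x)$ is then

$$\alpha_i\Big(\mathbb E\,w_i(s,s)-\max_\gamma\mathbb E_\gamma\,w_i(s,\hat s)\Big).$$

The guarantee of an allocation rule is thus given by one optimal transport problem per bidder.

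### 4.2 Known Initial States

For $I\subseteq[n]$, let $W(I)$ be the optimal expected welfare when only the agents in $I$ exist. It is attained by a planner who sees their states and chooses the active set, the decisions and their actions. As in (1.1), put $V^*_{i,x}=\max_\pi\{xV_{A,i}^\pi-(1-x)V_{P,i}^\pi\}$.

**Proposition 4.2.** *If every $F_i$ is a point mass, then*

$$L(x)=\sum_{I\subseteq[n]}W(I)\prod_{i\in I}x_i\prod_{i\notin I}(1-x_i)-\sum_iV^*_{i,x_i}.$$

*Proof Sketch.* Run the welfare-maximizing policy for whoever enrols. An undetectable deviation leaves everyone else's reward unchanged, so it cannot benefit the deviator. Only the choice of a default policy remains, and it contributes $-V_{i,x_i}^*$. The full proof is in Appendix A.2. $\square$

To obtain the environment of Hu and Tao, take one agent, one decision, signals $y=(s,a)$, and identical active and default MDPs. Then $W(\emptyset)=0$ and $W(\{1\})=V^*_{\rm sw}$, and Theorem 4.1 gives (1.1). So fees, menus and audits cannot improve on their nonnegative subsidies.

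### 4.3 The Price of Irrationality

Let $R\ge0$ be such that the principal's total reward is at least $-R$ whenever no agent is active.

**Proposition 4.3.** *Suppose that some scheme has a $\delta$-NE, with $\delta_i\ge0$, in which the principal's payoff is $B\ge-R$. Then, for positive tolerances,*

$$\mathrm{OPT}_{\rm CE}(\epsilon)\ge B-2\sqrt{B+R}\,\sum_i\sqrt{\epsilon_i+\delta_i}.$$

*In particular, $0\le\mathrm{OPT}_0-\mathrm{OPT}_{\rm CE}(\epsilon)\le2\sqrt{\mathrm{OPT}_0+R}\,\sum_i\sqrt{\epsilon_i}$.*

*Proof Sketch.* Simulate the given equilibrium if everyone enrols, and activate nobody otherwise. Substitute this rule into $L(x)$ and optimize $x$. The full proof is in Appendix A.3. $\square$

The example in the introduction shows that neither the exponent nor the constant $2$ can be improved in general.

## 5 Coarse Correlation Is Strictly More Costly

In Theorem 4.1, each agent must be undetectable on his own. In Theorem 3.3, the agents need only be undetectable together. This allows one agent to make his report predictable while the other exploits the prediction. The exchange can benefit both of them, and no transfers prevent it.

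**Example** There are two agents and one step, with no actions or signals. The principal's rewards and all default rewards are zero. A decision is a pair $(p_1,p_2)\in\{\pm1\}^2$. Agent $i$'s state $(\theta_i,k_i)$ is uniform on $\{\pm1\}\times\{6,12\}$. When active, he earns

$$r_i=40+\theta_i(p_i+k_ip_1p_2).$$

**Theorem 5.1.** *In this instance there is a constant $c>0$ such that every scheme has an exact coarse correlated equilibrium with $U_P\le\mathrm{OPT}_0-c$. In contrast, $\mathrm{OPT}_{\rm CE}(\epsilon)\to\mathrm{OPT}_0$ as $\epsilon\to0$.*

The proof is in Appendix A.4.

Time averages of no-swap-regret play approach the set of correlated equilibria. By Proposition 4.3, a fixed scheme can therefore earn nearly $\mathrm{OPT}_0$ against all such play in the long run, in every instance of our model. Theorem 5.1 shows that vanishing external regret is not enough.

## 6 Conclusion

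We determined the exact payoff that a principal can guarantee against approximately rational agents with independent private MDPs. The value is the same for Nash and correlated equilibria, and it can be lower for coarse correlated equilibria. Our schemes approach the value by using rare audits and large transfers of both signs. The upper bounds remain valid under limited liability or bounded transfers, but we do not know the exact values in those cases. Correlated initial states also remain open.

## A Appendix

### A.1 Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1** Place a proxy between agent $i$ and the original scheme. The proxy draws a pure strategy from $\sigma_i$. It receives the agent's reports and his actual signals. It assumes that the reports are his true states and that its earlier recommendations were obeyed. On this assumption it enrols or stays out, exchanges messages with the scheme, and recommends actions, all as the drawn strategy prescribes. If the agent stays out, so does his proxy.

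The original scheme and the proxies together form a direct scheme. Call its rule $g^\sigma$. An agent who reports to a proxy that then stays out is, in this direct scheme, enrolled but inactive, with zero transfer. Everyone's rewards are the same as if he had stayed out.

Agent $i$ can also run the proxy himself and interact with it according to $\tau_i$. This defines his strategy $\sigma_i\circ\tau_i$ in the original scheme. The two descriptions generate the same states, actions, decisions and transfers, so all payoffs agree.

If $\tau_i$ is honest, the proxy's assumptions are correct, and the agent behaves as $\sigma_i$ does. Both constructions are multi-affine in the mixed strategies, and hence continuous. $\square$

**Lemma 3.2** Relabel $J$ as $\{1,\dots,m\}$. Put $G_j=\mathsf E_{j+1}\cdots\mathsf E_mf$, so that $G_m=f$ and $G_0=\mathsf E_Jf$. Let $f_j=G_j-G_j|_{\xi_j=\varnothing}$. The subtracted term does not depend on $\xi_j$, so $f_j-\mathsf E_jf_j=G_j-G_{j-1}$. These differences sum to $f-\mathsf E_Jf$. $\square$

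### A.2 Proof of Proposition 4.2

The initial state is fixed, so each pure strategy either always enrols or always stays out. The members of $\mathcal U_i(x_i)$ are therefore exactly the mixtures $x_i\tau_i'+(1-x_i)\pi$. Here $\tau_i'$ has the honest footprint, and $\pi$ stays out and follows an arbitrary randomized policy.

Abbreviate $u_i(g,\cdot,\bar\tau_{-i})$ to $u_i(\cdot)$. Since $\alpha_i(1-x_i)=x_i$,

$$\ell_i=x_iu_i(\tau_i^\circ)+\alpha_ix_i\big[u_i(\tau_i^\circ)-u_i(\tau_i')\big]-\big[x_iV_{A,i}^\pi-(1-x_i)V^\pi_{P,i}\big].$$

The minimum of the last term over $\pi$ is $-V_{i,x_i}^*$. The minimum of the middle term is at most zero, because $\tau_i'$ may be honest.

Let $I$ contain each agent $i$ independently with probability $x_i$. Then $\bar u_P(g)+\sum_ix_iu_i(\tau_i^\circ)$ is the expected welfare generated by the coalition $I$ when its members are honest. It is at most $\mathbb E\,W(I)$. This proves that $L(x)$ is at most the stated value.

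For equality, let $g$ run the optimal planner's policy for the enrolled set, using the reported states. Expected welfare is then $\mathbb E\,W(I)$.

Condition on an enrolled set $I\ni i$, and replace $\tau_i^\circ$ by $\tau_i'$. By (2.2), the expected rewards of the principal and the other agents do not change. The resulting process is one that the planner could have run, so its welfare is at most $W(I)$. Hence $u_i(\tau_i')\le u_i(\tau_i^\circ)$, and the minimum of the middle term is zero. $\square$

### A.3 Proof of Proposition 4.3

Let $\sigma$ be the given $\delta$-NE. In the direct scheme of Lemma 3.1, honesty is a $\delta$-NE. Writing $t_i=t_i(\tau^\circ)$, we have $B=u_P(g^\sigma,\tau^\circ)-\sum_it_i$.

Against honest opponents, a strategy $\tau_i\in\mathcal U_i(x_i)$ receives expected transfer $x_it_i$. Therefore

$$u_i(g^\sigma,\tau^\circ)-u_i(g^\sigma,\tau_i,\tau^\circ_{-i})\ge-(1-x_i)t_i-\delta_i. \tag{A.1}$$

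Define a rule $g$ as follows. If everyone enrols, follow $g^\sigma$. Otherwise activate nobody, and recommend to each enrolled agent his own optimal default policy at his reported states. Put $X=\prod_jx_j$.

Against $\bar\tau_{-i}$, all the others enrol with probability $\prod_{j\ne i}x_j$. On that event (A.1) applies, since agent $i$'s reward when he stays out does not depend on the rule. On the complement, honesty maximizes his reward. Thus

$$\alpha_i\big[u_i(g,\tau_i^\circ,\bar\tau_{-i})-u_i(g,\tau_i,\bar\tau_{-i})\big]\ge-Xt_i-\alpha_i\delta_i.$$

For a product $\tau$ of undetectable strategies, the event that everyone enrols contributes $Xu_P(g^\sigma,\tau^\circ)$ to $u_P(g,\tau)$. Its complement contributes at least $-(1-X)R$. By (4.1),

$$L(x)\ge B-(1-X)(B+R)-\sum_i\alpha_i\delta_i.$$

Since $1-X\le\sum_i(1-x_i)$, Theorem 4.1 gives

$$\mathrm{OPT}_{\rm CE}(\epsilon)\ge B-\sum_i\Big[(1-x_i)(B+R)+\frac{x_i}{1-x_i}(\epsilon_i+\delta_i)\Big].$$

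If $\epsilon_i+\delta_i\ge B+R$, take $x_i=0$. Otherwise take $1-x_i=\sqrt{(\epsilon_i+\delta_i)/(B+R)}$. In both cases the bracket is at most $2\sqrt{(B+R)(\epsilon_i+\delta_i)}$.

For the last claim, take $\delta=0$ and let $B\to\mathrm{OPT}_0$. This value is finite because agents can stay out, and it is at least $-R$ because the principal can activate nobody. $\square$

### A.4 Proof of Theorem 5.1

Call an agent *low* if $k_i=6$ and *high* if $k_i=12$. Define his virtual value by

$$\varphi_i=\begin{cases}r_i(\theta_i,12)&\text{if he is high},\\ 2r_i(\theta_i,6)-r_i(\theta_i,12)=40+\theta_ip_i&\text{if he is low}.\end{cases}$$

All values and virtual values of active agents lie in $[27,53]$. Let $\Phi^*=\mathbb E\max_p(\varphi_1+\varphi_2)$. Averaging over $p$ shows that $\Phi^*\ge80$.

Call a rule *greedy* if, whenever both agents enrol, it activates both and maximizes $\varphi_1+\varphi_2$ at the reported states. Every greedy rule has two properties.

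- If both reports are low, or both are high with opposite signs, then $p=\theta$.
- Otherwise $p_1p_2$ equals the sign of the high report or reports.

For a report $\hat s=(\theta,k)$ against a uniformly distributed report, put $P(\hat s)=\mathbb E[\theta p_i]$ and $Q(\hat s)=\mathbb E[\theta p_1p_2]$. The two properties give $Q=0$ for low reports and $Q\ge\frac12$ for high reports.

**The classical optimum is at least $\Phi^*$** Use the greedy rule with uniform tie-breaking. At each profile, either $p=\theta$, or $p$ is uniform on $\{(\theta_1,-\theta_2),(-\theta_1,\theta_2)\}$. So $P\ge0$.

Charge $40+P+kQ$ for the report $(\theta,k)$. Honesty and staying out both yield zero. An agent of type $(\theta',k')$ who makes this report gets

$$\theta\theta'(P+k'Q)-P-kQ\le(k'-k)Q\le0.$$

Honesty is thus an equilibrium. Since $Q=0$ for low reports, its revenue is $\Phi^*$.

By Theorem 3.3 at $\epsilon=0$, it remains to prove $\sup_xL^c(x)<\Phi^*$. Suppose otherwise. Then there is a sequence $(x^m,g^m)$ with

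$$\liminf_m\ \min_{\lambda\in\mathcal J(x^m)}\Lambda_{x^m}(g^m,\lambda)\ge\Phi^*. \tag{A.2}$$

By compactness we may assume that $g^m\to g$.

**The limit rule is greedy and $x^m\to(1,1)$** The play $\bar\tau$ gives $\Lambda_x\le53(x_1+x_2)$. This is at most $79.5$ if some $x_i\le\frac12$. So both coordinates of $x^m$ eventually exceed $\frac12$.

For $x_i>\frac12$, consider the following strategy. A high agent reports truthfully with probability $x_i$, and otherwise reports $(\theta_i,6)$. A low agent reports truthfully with probability $2x_i-1$, and otherwise stays out. Each report has probability $x_i/4$, so the strategy is undetectable.

Let $w_\theta(k,k')$ be the expected reward of type $(\theta,k)$ who reports $(\theta,k')$ against $\bar\tau_{-i}$. For the strategy above,

$$\ell_i=\frac{x_i}4\sum_\theta\big[w_\theta(12,12)+2w_\theta(6,6)-w_\theta(12,6)\big].$$

This is the expectation of $\varphi_i\mathbf 1\{i\text{ is active}\}$ under $\bar\tau$.

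Let $\Phi(g')$ be the expected total virtual value of the active agents when both agents are honest under a rule $g'$. Then $\Phi(g')\le\Phi^*$, with equality only for greedy rules. Playing the strategy above for both agents shows that

$$\min_{\lambda\in\mathcal J(x^m)}\Lambda_{x^m}(g^m,\lambda)\le x^m_1x^m_2\,\Phi(g^m)+53(1-x^m_1x^m_2).$$

By (A.2), $x^m\to(1,1)$ and $g$ is greedy.

**A jointly undetectable play that benefits both agents** Define a play $\lambda$ as follows. Choose a *leader* $i$ and a sign $\omega$ uniformly and independently, and call the other agent $j$ the *follower*. High agents report truthfully. A low follower reports $(\omega,6)$. A low leader reports $(\omega\theta_i,6)$.

Given $(i,\omega)$, the leader's report is uniform and independent of the follower's. Averaged over $\omega$, the follower's report is uniform too. So the pair of reports is uniformly distributed, as it is under honesty.

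We compare rewards under $g$, omitting the constant $40$.

- A high agent reports truthfully against a uniform report, so his reward is the same as under honesty.
- An honest low agent earns $P+6Q=P\le1$.
- A low follower earns $0$ in expectation, because the decision is independent of his sign.
- A low leader who meets a low follower obtains $p_i=\omega\theta_i$ and $p_j=\omega$. He earns $\omega+6$, which has mean $6$. If he meets a high follower, then $p_1p_2=\theta_j$ is independent of $\theta_i$, and he earns at least $-1$ in expectation. Overall he earns at least $\frac52$.

Each agent is low with probability $\frac12$ and, independently, leads with probability $\frac12$. His gain over honesty is therefore at least $\frac14\big(\frac32-1\big)$. That is,

$$u_i(g,\tau_i^\circ,\lambda_{-i})-u_i(g,\lambda)\le-\tfrac18\qquad(i=1,2).$$

Obtain $\lambda^m$ from $\lambda$ by letting each agent independently stay out with probability $1-x_i^m$. Then $\lambda^m\in\mathcal J(x^m)$ and $\lambda^m\to\lambda$. Both multipliers $\alpha_i$ tend to infinity, so $\Lambda_{x^m}(g^m,\lambda^m)\to-\infty$. This contradicts (A.2).

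Hence $c=\mathrm{OPT}_0-\sup_xL^c(x)$ is positive, which proves the first claim. The second claim follows from Proposition 4.3. $\square$
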